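# The Cost of Asynchrony in Fault-Tolerant Multi-Agent Path Planning on Maps with Long Corridors

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent path planning with crash faults, up to $f$ agents may stop forever and block the vertices where they stand. The others notice a crash only from an adjacent vertex and must still reach their goals. We ask how much such planning depends on a common clock.

Consider maps of $m$ rooms joined by corridors, with bounded degree and corridor width, and with goals only in rooms, boundedly many in each. For every $\varepsilon>0$ there is a constant $C$ such that, if corridors have length at least $Cm^\varepsilon$ and $f\ge C$, any asynchronous solution yields fixed routes of constant congestion for a constant fraction of the agents. In this sense, backup paths and failure detectors gain only constant factors over disjoint paths on these maps.

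Synchronous agents are not limited in this way. Every undirected instance that a centralized controller can solve has a synchronous solution, computable in polynomial time, once the graph is widened to $O(\log f)$ lanes. Asynchronous agents need $\Omega(f^{1/6})$ lanes on some such instances, and $2f+3$ always suffice.

## 1 Introduction

A robot that breaks down in an aisle becomes an obstacle for the rest of its fleet. Okumura and Tixeuil (2023) formalized this as *multi-agent path planning with crash faults* (MAPPCF). Each agent receives a plan offline and adapts at runtime to what it observes on neighboring vertices. Execution is either synchronous (SYN) or driven by an unknown sequential schedule (SEQ).

Vertex-disjoint paths tolerate any number of crashes in both models, but they use each passage only once. The purpose of adaptive plans is to let many agents share a passage. Okumura and Tixeuil separated SYN from SEQ with a two-agent instance, and observed that their planner's advantage over disjoint paths shrinks in SEQ. This raises a basic question: *can crash-prone agents without a clock share narrow passages on a large scale?*

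Sharing requires taking turns. If three agents are in a single-lane corridor and the outer two crash, the middle one is trapped. A clock makes taking turns easy. Without one, agents might still escort each other, signal by moving, or wander until a messenger arrives. We show that on maps with long corridors and enough possible crashes, no such scheme helps by more than constant factors.

There are two contributions.

**We bound the power of asynchronous plans.** Consider bounded-degree maps of $m$ rooms with corridors of bounded width, where goals lie in rooms, boundedly many in each. Suppose that corridors have length $\Omega(m^\varepsilon)$ and $f$ is a large constant, or the other way around. Then solvability in SEQ implies that a constant fraction of the agents can be routed with constant congestion (Theorem 2). On an $N\times N$ grid of sufficiently long streets, with $f$ a large constant, $\Theta(N^2)$ agents can cross in SYN but only $\Theta(N)$ in SEQ (Theorem 5).

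**We measure the space that replaces global knowledge.** For undirected instances that a centralized controller can solve, $\lfloor\log_2(f+1)\rfloor+2$ lanes suffice in SYN (Theorem 3). In SEQ, the worst-case number of lanes is between $\Omega(f^{1/6})$ and $2f+3$ (Theorems 4 and 5). The gap between the models is therefore exponential.

The constants in our lower bound are large, and it does not cover the experiments of Okumura and Tixeuil, which use open grids and few crashes.

Section 2 gives definitions, and Section 3 develops basic tools. Section 4 proves the main theorem. Section 5 presents the planners, and Section 6 compares the models. Sections 7 and 8 discuss earlier work and open questions.

## 2 Problem Definition

**Instance.** An instance $I$ consists of an undirected graph $G=(V,E)$, agents $1,\dots,n$ with distinct starts $s_i$ and distinct goals $g_i$, and a crash bound $f\ge1$. A crashed agent occupies its vertex forever. The other agents are *correct*.

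**Plan and Failure Detector.** An agent sees whether each adjacent vertex is vacant, holds a correct agent, or holds a crashed one. The named detector (NFD) also identifies crashed agents, while the anonymous detector (AFD) does not. A plan is a finite list of paths with rules for switching between them. Equivalently, it is a deterministic finite automaton that reads these observations and then stays or moves to a neighbor. Paths with at most two vertices suffice to encode such an automaton.

**Execution Models.** In SYN, all correct agents act simultaneously, and crashes occur at the beginning of a step. In SEQ, an adversary activates agents one at a time, each infinitely often. An activation is atomic, a move onto an occupied vertex does not happen, and crashes occur between activations. For comparison, a *centralized controller* sees all positions and crashes and directs all agents.

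**Solution.** Plans form a solution if, in every execution with at most $f$ crashes, every correct agent eventually stays at its goal forever. In SYN, vertex and swap collisions must also be avoided.

**Roadmap.** Let $H$ be a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Its $m$ vertices are called *rooms*. Obtain $H^*$ by replacing each edge with a path of at least $L$ edges, called a *corridor*. An instance lies on a *$(\Delta,w,L)$-roadmap* if there is a map $\pi:V\to V(H^*)$ such that:

1. adjacent vertices have equal or adjacent images;
2. every inner vertex of a corridor has at most $w$ preimages;
3. every goal is mapped to a room, and at most $w$ goals are mapped to each room.

The preimage of a room may be any graph of any size. Starts may lie anywhere.

**Routes.** Let $\operatorname{room}(v)$ be the room nearest to $\pi(v)$, with ties broken in a fixed way. A *route* for agent $i$ is a path in $H$ from $\operatorname{room}(s_i)$ to $\operatorname{room}(g_i)$. The *congestion* of a family of routes is the largest number of them that contain one room.

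**Lanes.** The *$w$-lane instance* $I^w$ has vertex set $V\times\{0,\dots,w-1\}$. Each lane $V\times\{t\}$ is a copy of $G$, and the $w$ copies of each vertex are pairwise adjacent. Starts and goals lie in lane $0$.

## 3 Preliminary Analysis

### 3.1 Necessary Condition

A *configuration* lists the position and state of every agent. It is *reachable* if it occurs in an execution without crashes. A set $X\subseteq V$ *separates* an agent if every path from its current vertex to its goal meets $X$, endpoints included.

**Theorem 1.** *Fix a solution in any model, possibly centralized. In every reachable configuration, each set $X$ with $|X|\le f$ separates at most $|X|$ agents.*

*Proof.* Continue the execution, crashing every agent as soon as it stands on $X$. At most $|X|$ agents crash. A separated agent cannot reach its goal without standing on $X$, so every separated agent is among them. ∎

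We call this property of the initial configuration the *cut condition*.

### 3.2 Geometry of Roadmaps

Until the end of Section 4, fix a SEQ solution on a $(\Delta,w,L)$-roadmap. Put
$$K=(\Delta+1)w,\qquad k=2K^2,$$
and assume $f\ge K$ and $L\ge3$. Note that $K\ge2$.

The *distance* between two vertices of $G$ is the distance between their images in $H^*$. Agents at distance at least $2$ do not see each other. For $S\subseteq V$, let $B(S,r)$ be the set of vertices within distance $r$ of $S$, and let $J(S)=\{\operatorname{room}(v):v\in S\}$.

The *district* of a room $x$ consists of the vertices mapped to $x$ or to the interior of a corridor at $x$. A *$d$-cluster* is a connected component of the graph on the agents that joins two agents when their distance is at most $d$.

**Observation.**

- **(G1)** If $u$ and $v$ are at distance less than $L/2$, then $u$ lies in the district of $\operatorname{room}(v)$, so their rooms are equal or adjacent. Hence, for $r<L/2$, we have $|J(B(S,r))|\le K|J(S)|$, and every goal in $B(S,r)$ lies in a room of $J(S)$.
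- **(G2)** In a reachable configuration, each district holds at most $K$ agents.
- **(G3)** If $Kd<L/2$, each $d$-cluster of a reachable configuration has at most $K$ agents and diameter at most $(K-1)d$.

*Proof.* (G1) holds because every room other than $\operatorname{room}(v)$ is at distance at least $L/2$ from $\pi(v)$.

For (G2), take the goals in $x$ and the preimages of the farthest inner vertex of each corridor at $x$. These at most $K$ vertices separate all agents in the district, so Theorem 1 applies.

For (G3), a larger cluster would contain $K+1$ agents within distance $Kd$ of one of them. This contradicts (G1) and (G2). ∎

### 3.3 Runs and Patrols

A *run* of a set $Y$ of agents is a crash-free sequence of activations of members of $Y$, starting from a reachable configuration. Its *trace* is the set of vertices ever occupied by members, including their initial positions. The run is *$d$-isolated* if all other agents are at distance at least $d$ from the trace.

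For $d\ge2$, such a run can be *replayed* from any configuration that agrees on $Y$. The activations have the same effect as long as no activated agent is adjacent to a non-member.

A *$d$-patrol* is an infinite $d$-isolated run of a nonempty set of at most $K$ agents, in which every member is activated infinitely often and no member ever stands on its own goal. It describes a group that waits, possibly while moving, for something to happen. A vertex set is *$d$-clear* if it contains the trace of no $d$-patrol.

We repeatedly use the following schedule.

> **Release$(Y,W,d)$.** Call a member of $Y$ *free* if its current $d$-cluster consists only of members of $Y$ standing in $W$. Activate the free members cyclically until none is left.

A member that is not free never becomes free, because nobody in its cluster moves. An activated agent is at distance more than $d$ from all non-members, and at least $d$ after its move.

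If the schedule never ends, the set of free members eventually becomes constant. From then on, these members perform a $d$-isolated run inside $W$. This gives:

- **(R)** If $|Y|\le K$, Release$(Y,W,d)$ never ends, and no free member ever stands on its own goal, then there is a $d$-patrol whose trace lies in $W$ and in the trace of the release.

## 4 Limits of Asynchronous Execution

**Theorem 2.** *Consider an instance on a $(\Delta,w,L)$-roadmap with $m$ rooms, and let $K=(\Delta+1)w$. Suppose that integers $\lambda\ge2$ and $h\ge1$ satisfy*
$$m<\lambda^h,\qquad f\ge26\lambda K^6,\qquad L\ge2(3K^2)^{h+1}.\tag{1}$$
*If the instance is solvable in SEQ, with either detector, then at least $n/(4K)$ agents have routes with congestion $O(K^{14})$. In particular, if some $q$ rooms meet every route of every agent, then $n=O(K^{15}q)$.*

For fixed $K$ and $\varepsilon>0$, there is a constant $C$ such that (1) can be met in each of two regimes.

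- **$L\ge Cm^\varepsilon$ and $f\ge C$.** Take $\lambda=\lceil(3K^2)^{1/\varepsilon}\rceil$ and $h=\lfloor\log_\lambda m\rfloor+1$.
- **$L\ge C$ and $f\ge Cm^\varepsilon$.** Take $\lambda=\lfloor m^\varepsilon\rfloor+1$ and $h=\lceil1/\varepsilon\rceil$.

Throughout this section, assume (1) and put
$$\rho_j=2(3K^2)^j,\qquad \Gamma=32K^5.$$
Then $K^2\rho_h<L/2$, which justifies every use of (G1) and (G3) below.

### 4.1 Independent Runs Cannot Overlap Much

If many groups would each visit the same room on their own, the scheduler can overcrowd its district. The difficulty is that agents left behind by one group may obstruct the next. The following lemma, proved in the Appendix, gives conditions under which they can be moved aside.

**Lemma 1.** *Let $d\ge2$, $D=Kd$ and $KD<L/2$. Let $Y_1,\dots,Y_k$ be disjoint sets of at most $K$ agents each. Suppose that they have finite $D$-isolated runs from the same reachable configuration, with traces $T_1,\dots,T_k$, such that:*

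*(a) $B(T_1\cup\dots\cup T_k,D)$ is $d$-clear;*

*(b) for $i\ne i'$, no member of $Y_i$ has its goal in $B(T_{i'},D)$.*

*Then no room belongs to all the sets $J(T_i)$.*

### 4.2 Agents Cannot Wait to Be Woken

A patrol relies on another agent, correct or crashed, coming into sight. We prevent this by crashing would-be visitors while they are still out of sight. Lemma 1 shows that few crashes suffice. Its hypothesis (a) comes from an induction on the size of the patrol.

**Lemma 2.** *For $0\le j\le h$, there is no $\rho_j$-patrol with trace $R$ such that $\Omega=B(R,\rho_j)$ contains at most $\Gamma$ goals and $|J(\Omega)|<\lambda^j$.*

*Proof.* The case $j=0$ holds because $\Omega$ is nonempty. Let $j\ge1$, and suppose that a set $Z$ has such a patrol from a configuration $C_0$. Put
$$d=\rho_{j-1},\qquad D=Kd,\qquad W=B(R,KD),$$
so that $\Omega=B(R,3KD)$.

*A. Keeping other agents out of sight.* Call a reachable configuration *tidy* if it agrees with $C_0$ on $Z$ and every agent outside $Z$ has, in its $D$-cluster, an agent standing outside $W$. The configuration $C_0$ is tidy. By (G3), in a tidy configuration all agents outside $Z$ are at distance more than $D$ from $R$.

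A $D$-cluster $Y$ of a tidy configuration is *eligible* if it contains no member of $Z$ and no agent whose goal is in $\Omega$. Its *turn* activates every member once and then performs Release$(Y,W,D)$. This is a $D$-isolated run. The turn *succeeds* if it ends in a tidy configuration, and *fails* otherwise.

*B. Failing turns.* A failing turn with trace $T$ has three properties.

1. **$T\subseteq B(R,2KD)$.** After the initial activations, some member stands in $W$, since otherwise the turn would succeed at once. So all positions up to that time are within $KD+(K-1)D+2\le2KD$ of $R$. Every later move starts in $W$.

2. **If the turn is finite, then $J(T)$ meets $P$.** Here $P$ is the set of at most $K^2$ rooms equal or adjacent to the rooms of the members of $Z$ in $C_0$. At the end of the turn, each member's cluster contains an agent outside $W$ or a non-member. If none of these clusters contained a member of $Z$, the configuration would be tidy. So some member ends within $(K-1)D$ of a member of $Z$, and (G1) applies.

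3. **If the turn is infinite, then $K|J(T)|\ge\lambda^{j-1}$.** By (R) and eligibility, there is a $D$-patrol, hence a $d$-patrol, with trace $R'\subseteq T\cap W$. Since $B(R',d)\subseteq\Omega$, the induction hypothesis gives $|J(B(R',d))|\ge\lambda^{j-1}$. Now use (G1).

*C. In a tidy configuration, at most $9\lambda K^5$ turns fail.* Let $\ell\ge0$ be the largest integer with $Kk\ell<\lambda^{j-1}$. Then
$$|J(\Omega)|<\lambda Kk(\ell+1).$$
If $\ell<K$, then by (G2) fewer than $\lambda K^3k=2\lambda K^5$ agents stand in $\Omega$. The claim then follows from B1.

Otherwise, cut each failing turn at the first moment when its trace $T$ satisfies $|J(T)|=\ell$, if there is one. Initially $|J(T)|\le K\le\ell$, and each activation adds at most one room. By B3, every infinite turn is cut. By B2, each resulting trace satisfies $|J(T)|=\ell$ or $J(T)\cap P\ne\emptyset$.

Let $U$ be the union of any $k$ of these traces. Then
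$$B(U,D+d)\subseteq\Omega,\qquad |J(B(U,D+d))|\le Kk\ell<\lambda^{j-1}.$$
By induction, $B(U,D)$ is $d$-clear. Eligibility gives hypothesis (b) of Lemma 1. Hence no room belongs to $k$ of the sets $J(T)$, and the number of failing turns is at most
$$\frac{k|J(\Omega)|}{\ell}+k|P|\le8\lambda K^5+2K^4\le9\lambda K^5.$$

*D. Almost all agents can be scheduled fairly.* Starting from $C_0$, repeatedly execute a successful turn. Among the eligible clusters that have one, choose a cluster containing the least recently activated agent. Let $S$ be the set of agents outside $Z$ that are activated only finitely often. If the process stops, $S$ consists of all agents outside $Z$.

Choose a time $\tau$ between turns after which no member of $S$ is activated. Take it late enough that every agent outside $S\cup Z$ has been activated more recently than every member of $S$. At time $\tau$, each member of $S$ lies in a cluster that is ineligible or has a failing turn. Otherwise the next turn would activate a member of $S$. Therefore
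$$|S|+|Z|\le K(\Gamma+9\lambda K^5)+K\le26\lambda K^6\le f.$$

*E. The patrol is never woken.* Turns are $D$-isolated, so no agent activated after $\tau$ sees a member of $S\cup Z$. Crashing $S\cup Z$ at time $\tau$ thus gives a legal execution in which the remaining agents behave as before. From some time $\tau'\ge\tau$ on, they all stand on their goals. These goals are outside $\Omega$, by eligibility.

Now crash only $S$ at time $\tau$. After $\tau'$, interleave the remaining activations with those of the patrol. Every agent outside $Z$ is at distance more than $D$ from $R$, so neither side sees the other, and the patrol is replayed forever. This execution activates every correct agent infinitely often and has at most $f$ crashes. Yet no member of $Z$ reaches its goal, a contradiction. ∎

### 4.3 Extracting the Routes

*Proof of Theorem 2.* Put $d=\rho_h$, $D=Kd$ and $\theta=8K^3$. Let $\gamma(T)$ be the number of goals in the rooms of $J(T)$. We use the standard fact that a digraph with in-degree at most $a$, or with out-degree at most $a$, has a proper coloring with $2a+1$ colors.

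We build a crash-free execution in phases, beginning at the initial configuration. Suppose that a phase begins with $D$-clusters $Y_1,\dots,Y_\nu$. By (G3), $n/K\le\nu\le n$.

*A. Trial runs.* For each $i$ separately, perform Release$(Y_i,V,D)$ from the current configuration. Stop early if a member stands on its own goal, or if the trace $T_i$ satisfies $\gamma(T_i)\ge\theta$.

Each trial is finite. Otherwise (R) would give a $d$-patrol with fewer than $\theta$ goals within distance $d$ of its trace. Since $m<\lambda^h$, this contradicts Lemma 2.

Initially $\gamma(T_i)\le Kw$, and each activation adds at most $w$, so $\gamma(T_i)\le2\theta$. By (G1), $J(T_i)$ is connected in $H$.

*B. Trials have bounded overlap.* Write $i\to i'$ if some member of $Y_i$ has its goal in a room of $J(T_{i'})$.

For the union $U$ of any $k$ traces, $B(U,D+d)$ contains at most $2\theta k=\Gamma$ goals. By Lemma 2, $B(U,D)$ is therefore $d$-clear. Lemma 1 now gives:

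> (∗) If there is no arc between distinct members of a set of $k$ indices, their sets $J(T_i)$ have no common room.

The digraph has in-degree at most $2\theta$. Color it, ignoring loops, and apply (∗) to each color class. It follows that every room belongs to at most
$$\kappa=(4\theta+1)k=O(K^5)$$
of the sets $J(T_i)$.

*C. Many clusters are good, or many merge.* Call $Y_i$ *good* if $i\to i'$ for some $i'$ with $J(T_i)\cap J(T_{i'})\ne\emptyset$. The case $i'=i$ is allowed. If at least $\nu/4$ clusters are good, this is the last phase.

Suppose that fewer are good. By (∗), no room belongs to $k$ of the sets $J(T_i)$ of clusters that are not good. The values $\gamma(T_i)$ of these clusters therefore sum to at most
$$kn\le kK\nu=\theta\nu/4.$$
So at most $\nu/4$ of them have $\gamma(T_i)\ge\theta$. A cluster whose trial stops at a member's goal is good. Hence at least $\nu/2$ trials end because no member is free. Call these trials *merging*.

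*D. Executing merges.* Form a second digraph on the merging trials. It has an arc from $i$ to $i'\ne i$ if a final position of $Y_i$ is within distance $D$ of $T_{i'}$. By (G1) and part B, its out-degree is at most $K^2\kappa$. So it has an independent set of size at least $\delta\nu$, where $\delta=1/(4K^2\kappa+2)$.

Execute the trials of this set one after another. By independence, each is replayed faithfully. At the end of its own trial, each member of $Y_i$ is linked, through members of $Y_i$, to a non-member within distance $D$ of a final position of $Y_i$. By independence, that non-member belongs to no executed trial, so it does not move.

Thus every new $D$-cluster contains an old cluster whose trial was not executed. The next phase begins with at most $(1-\delta)\nu$ clusters. Since there are always at least $n/K$ clusters, the number of phases before the last is at most
$$\delta^{-1}\ln K=O(K^7\log K).$$

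*E. The routes.* In the last phase, choose from each good cluster $Y_i$ one agent that witnesses $i\to i'$. This selects at least $n/(4K)$ agents.

For each selected agent, take the union of $J(T_i)$, $J(T_{i'})$, and the sets $J(T)$ of the executed trials in which it took part. This union is connected and contains the rooms of its start and goal. It therefore contains a route.

Each earlier phase contributes at most $K\kappa$ to the congestion. In the last phase, each set $J(T_{i'})$ is used by at most $1+2\theta$ selected agents. The total congestion is at most
$$K\kappa\,\delta^{-1}\ln K+(1+2\theta)\kappa=O(K^{14}).$$
The bound on $n$ follows by counting the routes through the $q$ rooms. ∎

**Remark.** The proof never uses that plans have finite memory, or that adjacent agents learn little about each other. Theorem 2 also holds if they may exchange arbitrary messages.

## 5 Solving MAPPCF with Extra Lanes

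In this section $G$ is any undirected graph. By Theorem 1, both results apply to every instance that a centralized controller can solve.

The cut condition implies that $s_i$ is connected to $g_i$, and that $s_j\ne g_i$ for $j\ne i$. Agents with $s_i=g_i$ stay in place.

### 5.1 Synchronous Model

**Theorem 3.** *If $I$ satisfies the cut condition and $w=\lfloor\log_2(f+1)\rfloor+2$, then $I^w$ is solvable in SYN. The plans are computable in polynomial time and only test whether neighboring vertices are occupied.*

*Proof.* The counting argument adapts the layered online matching of Musatov, Romashchenko, and Shen (2011).

*A. Plans.* Give the agents disjoint time slots. In its slot, agent $i$ tries lanes $t=1,\dots,w-1$ in order. If $(s_i,t)$ is vacant, it enters and explores the part of lane $t$ that it can reach through vacant vertices. On finding $(g_i,t)$, it steps to $(g_i,0)$ and stays. If the entrance is occupied or the search fails, it *gives up* lane $t$ and continues from $(s_i,0)$.

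Only one agent moves at a time, and only onto vacant vertices, so there are no collisions. During a slot, all other correct agents are in lane $0$. The obstacles in the other lanes are therefore crashed agents, and they do not change during the slot.

*B. Correctness.* Let $X_t\subseteq V$ be the final set of positions of crashed agents in lane $t$. Every agent that gives up lane $t$ is separated by $X_t$ in $I$.

Suppose that a correct agent gives up all lanes. Every agent that crashes in a lane above $t$ has also given up lane $t$. The cut condition gives
$$|X_t|\ge1+\sum_{u>t}|X_u|\qquad(1\le t\le w-1).$$
Hence there are at least $2^{w-1}-1>f$ crashes, a contradiction.

*C. Plan size.* We use the universal exploration sequences of Reingold (2008). Given $a$ and $b$, one can compute in time polynomial in both a sequence of offsets with the following property. Take any connected $b$-regular port-numbered graph with at most $a$ vertices, loops allowed. From any vertex and port, the walk that obtains each exit port by adding the next offset to its entry port, modulo $b$, visits every vertex.

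Give every vertex $|V|$ ports, and treat missing or blocked edges as loops. One pass of the sequence searches for the goal. A second pass, stopped at the entrance, returns there. A state consists of a vertex, a lane, a port and a polynomially bounded clock. Each transition tests at most one neighbor, so the plans have polynomial size. ∎

### 5.2 Sequential Model

**Theorem 4.** *If $I$ satisfies the cut condition, then $I^{2f+3}$ is solvable in SEQ with AFD.*

*Proof.* We order the vertices as in deadlock-free buffer allocation (Merlin and Schweitzer 1980). Root a spanning tree in each component of $G$. For $p=1,\dots,f+1$, lanes $2p-1$ and $2p$ form *pair $p$*.

In pair $p$, an agent follows the tree to the root in lane $2p-1$. It then switches to lane $2p$, follows the tree to the copy of its goal, and steps to lane $0$. It waits while its next vertex holds a correct agent.

An agent changes pairs when it is at its start, regarded as pair $0$, or when its next vertex holds a crashed agent. From a copy of $v$ in pair $p$, it targets the first vertex $(v,2p'-1)$ with $p'>p$ that holds no crashed agent. Every pair with positive index that it abandons or skips contains a crashed agent, so such a target always exists.

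Order the vertices outside lane $0$ by lane, then by decreasing depth in odd lanes and increasing depth in even lanes. Put the starts first and the goals last. Every move goes forward in this order, so eventually there are no further moves or crashes.

If some correct agents are then not at their goals, take the last one in the order. Its target is vacant, so it moves when activated, a contradiction. ∎

## 6 Comparison on Street Grids

A *street grid* is the graph $H^*$ obtained from the $N\times N$ grid $H$ by giving every corridor length $L$. In a *crossing instance*, the starts are rooms in the left half and the goals are rooms in the right half. We take $N$ to be a multiple of $4(f+1)$.

**Theorem 5.** *The following statements hold for either detector.*

*(a) For every $\varepsilon>0$ there are constants $f$ and $C$ such that, on street grids with $L\ge CN^\varepsilon$, the largest solvable crossing instance has $\Theta(N^2)$ agents in SYN and $\Theta(N)$ agents in SEQ.*

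*(b) For every $f$ there is an instance $I$, solvable in SYN, such that $I^w$ is unsolvable in SEQ for all $w\le\frac15(f/52)^{1/6}$.*

*Proof.*

*A. A large synchronous instance.* Divide the rows into consecutive bands of $f+1$ rows, numbered from $1$, and do the same for the columns. A *box* is the subgraph spanned by an even row band and an even column band. Choose one room in each box. Pair the rooms chosen on the left, as starts, with those on the right, as goals. This gives
$$n=\frac{N^2}{8(f+1)^2}$$
agents.

The agents move in disjoint time slots. Each explores the graph outside the other agents' boxes until it finds its goal. No other agent ever enters its two boxes.

Every band contains an entire row or column without a crashed agent. Such lines in the odd bands avoid all boxes and form a connected set. Each of the agent's two boxes is joined to this set along a row without a crashed agent, through the odd column band on its left. So every correct agent reaches its goal.

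*B. Part (a).* A crossing instance has at most $N^2$ agents, so part A settles SYN. In SEQ, $N$ agents can cross along disjoint rows. Conversely, the $N$ rooms in the last column of the left half meet every route. Theorem 2, in its first regime with $K=5$ and $m=N^2$, gives $n=O(N)$.

*C. Part (b).* Let $w_0=\lfloor\frac15(f/52)^{1/6}\rfloor$, assume $w_0\ge1$, and put $K=5w_0$. Let $I$ be the instance of part A. For every $w\le w_0$, the instance $I^w$ lies on a $(4,w_0,L)$-roadmap.

Take $\lambda=2$, choose $h$ with $2^h>N^2$, and let $L=2(3K^2)^{h+1}$. Then (1) holds, so solvability in SEQ would give $n=O(K^{15}N)$. This fails for large $N$. ∎

## 7 Related Work

**Path Planning with Faults.** The model and the disjoint-path baseline are due to Okumura and Tixeuil (2023), whose work is the closest to ours. They prove hardness results and a qualitative separation of SYN from SEQ. Theorem 1 extends their necessary condition on starts, and Theorem 5 quantifies their separation.

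SEQ without crashes comes from Okumura et al. (2022). Fioravantes et al. (2025) repair schedules after temporary malfunctions, and Ogorelysheva et al. (2026) isolate anomalies in vehicle fleets. Moving agents one at a time around reserved terminals is the idea behind well-formed instances (Čáp et al. 2015).

**Asynchronous Impossibility.** Confusing a slow process with a crashed one is a classical argument (Fischer, Lynch, and Paterson 1985). Pelc (2018) proves an impossibility of this kind for gathering. Failure detectors were introduced to remove that confusion (Chandra and Toueg 1996). The detectors here are perfectly accurate but local, so our adversary must keep every delayed agent out of sight. Collecting agents that are about to take a harmful step follows the covering method of Burns and Lynch (1993).

**Online Allocation.** Musatov, Romashchenko, and Shen (2011) turn Hall's condition into an online matching with logarithmically many copies of each resource. Similar halving arguments appear in online load balancing (Azar, Naor, and Rom 1995). In Theorem 3, vertex cuts replace neighborhoods, and only crashed agents consume resources.

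## 8 Conclusion and Discussion

On roadmaps with fixed $K$ that satisfy (1), an asynchronous crash-tolerant solution exists only if a constant fraction of the agents can be routed with constant congestion. With a clock, a condition on cuts of size at most $f$ suffices on every undirected graph, at the cost of logarithmically many lanes. Three questions remain open.

- **Constant parameters.** Theorem 2 lets either $f$ or $L$ be constant as the map grows. Can both be constant? Our induction loses a factor $3K^2$ in isolation at each level.
- **The exact number of lanes.** The worst case in SEQ lies between $\Omega(f^{1/6})$ and $O(f)$. We have no matching lower bound for the logarithm in SYN.
- **Routing every agent.** Theorem 2 routes only a constant fraction. Agents that have already arrived might relay information for the rest, and we do not know whether this can force high congestion for a complete routing.

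## Appendix: Proof of Lemma 1

Suppose that a room $x$ belongs to every $J(T_i)$. Put
$$Q_0=\{v:\operatorname{room}(v)=x\},\qquad Q_t=B(Q_0,tD),\qquad W_i=B\Big(\bigcup_{i'\ne i}T_{i'},\,D\Big).$$
By (G1), $Q_K$ lies in the district of $x$. In stages $t=0,\dots,K$, we choose a new group $Y_i$ and leave one of its members $a_t$ in $Q_t$. This puts $K+1$ agents in one district, contradicting (G2).

*A. Invariant.* An agent is *used* once the stage of its group is complete. Between stages, unused agents have their original positions and states. An *anchor* is any of the following:

- one of the agents $a_t$ already placed;
- a used member of some $Y_i$ that stands outside $W_i$;
- an unused agent.

We maintain that, between stages, the $d$-cluster of every used agent contains an anchor.

*B. Choosing a group.* Call an unused group *available* if none of its members shares a $d$-cluster with a used agent. Members of different unused groups are at distance at least $D$. By (G3), a $d$-cluster therefore meets at most one unused group.

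Before stage $t\le K$, there are $t$ used groups and at most $tK$ used agents. So at most $K+K^2<k$ groups are used or unavailable. Choose an available group $Y_i$.

*C. Placing $a_t$.* Replay the run of $Y_i$ until the first moment when a member stands in $Q_t$, and call that member $a_t$. Such a moment exists because $T_i$ meets $Q_0$.

To see that the replay is faithful, note that every activation before this moment takes place in $T_i\setminus Q_t$. Such a vertex is at distance at least $D$ from every anchor outside $Y_i$:

- the agents already placed lie in $Q_{t-1}$;
- an agent standing outside $W_{i'}$, where $i'\ne i$, is at distance more than $D$ from $T_i$;
- unused agents outside $Y_i$ are at distance at least $D$ from $T_i$, by isolation.

By availability, the anchor in a used agent's cluster is outside $Y_i$. Hence every used agent is at distance at least $D-(K-1)d=d\ge2$ from the activated agent. So no activated agent sees anyone outside $Y_i$.

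*D. Restoring the invariant.* Perform Release$(Y_i\setminus\{a_t\},W_i,d)$. By (b), no member of $Y_i$ has its goal in $W_i$. By (a), $W_i$ is $d$-clear. The release therefore ends, by (R).

The clusters of previously used agents contained no member of $Y_i$ when the stage began, so they keep their anchors. The cluster of each member of $Y_i$ now contains $a_t$, a member standing outside $W_i$, an unused agent, or a previously used agent. In every case it contains an anchor. This completes the stage and the proof. ∎
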